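# Fréchet change point detection in ergodic sequences: bounded error and the exact spacing condition

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *The observations $Z_1,\dots,Z_T$ take values in a separable metric space $(\Omega,d)$ and have a fixed number $k\ge1$ of change points, $0=\tau_0<\tau_1<\dots<\tau_{k+1}=T$. All segment lengths $l_j=\tau_j-\tau_{j-1}$ are at least $n=n_T$, where $n_T\ge2$ is a known integer sequence with $n_T\to\infty$. On the $j$th segment $(\tau_{j-1},\tau_j]$ we have $Z_i=X^j_i$, where $X^j=(X^j_i)_{i\in\mathbb Z}$ is stationary and ergodic. The law $F_j$ of $(X^j_1,X^j_2,\dots)$ does not depend on $T$, and $F_j\ne F_{j+1}$. The joint law of $X^1,\dots,X^{k+1}$ is arbitrary and may depend on $T$.*

Theorem 1 of Anonymous (n.d.), in line with Matteson and James (2014), states that the maximizer of the energy statistic locates a single change with error $o(T)$ almost surely. It requires independent observations, a strictly negative definite kernel $d^\alpha$ with finite means, and segments of length proportional to $T$. The results given there for several changes locate only one of them.

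Assumption 1 drops these requirements, and it also admits changes that affect only the serial dependence. Under this assumption, and given an upper bound on $k$, we determine which change points can be located. A change point is found with error $O_P(1)$, the best possible order, unless it belongs to a stretch that is negligible next to two enclosing segments of equal law (Theorem 2). In the excluded case there are laws for which every procedure fails (Theorem 3).

Errors of order $O_P(1)$ are known for independent data (Dümbgen (1991), Ferger (2001)). They are also known for changes of the marginal law under polynomial decay of correlations (Ben Hariz et al. (2007)), and for an energy statistic under weak dependence and proportional spacing (Boniece et al. (2023)). The results of Zhang et al. (2026) for metric-valued series assume strong negative type and weak dependence. The closest work is that of Ryabko and Ryabko (2010) and Khaleghi and Ryabko (2012, 2016). They treat arbitrary real-valued ergodic processes, with segments of length proportional to $T$, and obtain error $o(T)$. In that generality we know of no smaller error order and no result for shorter segments.

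Following the latter authors, we compare whole process laws, with summable weights on the lags. Following Dümbgen (1991), we do so through a norm on empirical measures. Give $\Omega^{\mathbb N}$ the metric
$$D(x,y)=\sum_{r\ge1}2^{-r}\min\{1,d(x_r,y_r)\}.$$
Let $\mathcal L$ be the set of 1-Lipschitz functions from $\Omega^{\mathbb N}$ to $[0,1]$. For a signed measure $\nu$ of total mass zero, put $\|\nu\|=\sup_{g\in\mathcal L}\int g\,d\nu$. This is a norm. We write $\Delta\in(0,1]$ for the smallest nonzero value of $\|F_a-F_b\|$.

Let $W_i=(Z_i,Z_{i+1},\dots,Z_T,Z_T,\dots)$. For an integer interval $I=(s,t]$, put $S(I)=S(s,t)=\sum_{i\in I}\delta_{W_i}$. Call $I$ *anchored* if it lies in one segment and shares an endpoint with that segment, and let $F(I)$ be the law of that segment. For $\eta>0$ define
$$M_T(\eta)=\max_{I\text{ anchored}}\big(\|S(I)-|I|F(I)\|-\eta|I|\big)_+ .\tag{1}$$

**Lemma 1.** *Under Assumption 1, the following hold for every $\eta>0$.*

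1. *$M_T(\eta)=O_P(1)$, uniformly in the locations of the change points.*
2. *If the processes $X^j$ themselves do not depend on $T$, then $M_T(\eta)=o(T)$ a.s.*
3. *If each $X^j$ is i.i.d., then $M_T(\eta)=O(\log T)$ a.s., however the samples for different $T$ are coupled.*

*Proof.* See the Appendix. □

Ergodicity gives no control over the worst short window in a long sample. Lemma 1 therefore looks only at windows that begin or end at a true boundary, and our estimator needs nothing more. The tail of $M_T(\eta)$ depends on the processes, so no rate in the ergodic theorem is being asserted.

## 2 Single Change Point

Let $k=1$ and $\tau=\tau_1$. We first show that independence can be removed from the theorem of Anonymous (n.d.) without changing its estimator. The energy statistic is
$$\hat Q(t)=\frac{t(T-t)}T\Bigg[\frac{2}{t(T-t)}\sum_{i\le t<i'}d^\alpha(Z_i,Z_{i'})-\binom t2^{-1}\!\sum_{i<i'\le t}d^\alpha(Z_i,Z_{i'})-\binom{T-t}2^{-1}\!\sum_{t<i<i'}d^\alpha(Z_i,Z_{i'})\Bigg].$$
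Let $\mu_{XX},\mu_{XY},\mu_{YY}$ be the means of $d^\alpha$ under independent draws from the one-dimensional marginals of the two segments.

**Proposition 1.** *Under Assumption 1 with $k=1$, let $\tau=\lfloor\gamma T\rfloor$ for a fixed $\gamma\in(0,1)$. Suppose that $d^\alpha$ is negative definite, the three means are finite, and $\mathcal E=2\mu_{XY}-\mu_{XX}-\mu_{YY}>0$. Let $\hat\tau_Q$ maximize $\hat Q$ over any subset of $\{2,\dots,T-2\}$ containing $\tau$. Then $\hat\tau_Q-\tau=O_P(1)$. If the two processes do not depend on $T$, then also $\hat\tau_Q/T\to\gamma$ a.s.*

*Proof.* See the Appendix. □

The statistic $\hat Q$ sees only marginal laws. Its weight also favors long, slow fluctuations over a change near the boundary. To remove the remaining conditions we use a different normalization. For $s\le u\le t$ with $s<t$, let
$$\Gamma(s,u,t)=S(s,u)-\frac{u-s}{t-s}S(s,t),\qquad 
\Psi(s,t)=\max_{s\le u\le t}\frac{\|\Gamma(s,u,t)\|}{n+\min(u-s,\,t-u)},\tag{2}$$
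and put $\Psi(s,s)=0$. Thus $\Psi(s,t)$ is small when the initial and final parts of $(s,t]$ resemble the whole interval at all scales above $n$.

We also need a local correction $\Lambda$. It is a projected CUSUM step of the kind used by Wang and Samworth (2018). Let $h=\lfloor n/2\rfloor$. If $t<h$ or $t>T-h$, put $\Lambda(t)=t$. Otherwise choose $g\in\mathcal L$ maximizing $\int g\,d\Gamma(t-h,t,t+h)$, and set
$$\Lambda(t)=\operatorname*{argmax}_{t-h\le u\le t+h}\int g\,d\Gamma(t-h,u,t+h).\tag{3}$$

A 1-Lipschitz function with values in $[0,1]$ extends from any subset to the whole space. Hence the norms in (2) and the choice of $g$ are finite linear programs in the distances $d(Z_i,Z_{i'})$. All ties are broken lexicographically.

**Lemma 2.** *Under Assumption 1, with any $k$, suppose that $\eta\le\Delta/100$, $M_T(\eta)\le\eta n$ and $|t-\tau_j|\le\Delta n/100$ for some $1\le j\le k$. Then*
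$$|\Lambda(t)-\tau_j|\le4M_T(\eta)/\Delta .$$

*Proof.* See the Appendix. □

The estimator of a single change is
$$\hat\tau=\Lambda(\tilde\tau),\qquad \tilde\tau=\operatorname*{argmin}_{0\le t\le T}\max\{\Psi(0,t),\Psi(t,T)\}.\tag{4}$$

**Theorem 1.** *Under Assumption 1 with $k=1$,*
$$\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \sup_{n_T\le\tau\le T-n_T}P(|\hat\tau-\tau|>m)=0 .$$
*If both processes are i.i.d. and $n_T/\log T\to\infty$, then $|\hat\tau-\tau|=O(\log T)$ a.s.*

*Proof.* This is the case $k=\bar k=1$ of Theorem 2 below, in which $H_1=0$. The uniformity comes from Lemma 1. □

The order $O_P(1)$ cannot be lowered. For independent observations with nonsingular marginals, the samples with changes at $\tau$ and $\tau+1$ are at a fixed total variation distance less than one.

The sequence $n_T$ plays the role of the trimming length $T\delta_T$ in Anonymous (n.d.), and it may diverge arbitrarily slowly. It cannot be dispensed with.

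**Proposition 2.** *Let $\Omega$ have at least two points and let $k=1$. No estimator has error $o_P(T)$ simultaneously for all pairs of processes as in Assumption 1 and all sequences $\tau$ with $\min(\tau,T-\tau)\to\infty$.*

*Proof.* See the Appendix. □

## 3 Multiple Change Point

With several changes the sequence can leave a law and return to it. For $1\le j\le k$, define
$$H_j=\max\left\{\frac{\min(l_a,l_b)}{\tau_{b-1}-\tau_a}\;:\;a\le j<b,\ F_a=F_b\right\},\tag{5}$$
with $H_j=0$ if there is no such pair. The denominator is the length of the stretch between segments $a$ and $b$.

**Assumption 2.** *The change point $\tau_j$ is exposed, meaning that $\sup_T H_j<\infty$.*

If the laws $F_1,\dots,F_{k+1}$ are distinct, every change point is exposed, whatever the segment lengths. Every change point is also exposed if all the lengths are of the same order. For the pattern $F,G,F$, the two changes are exposed exactly when $\min(l_1,l_3)=O(l_2)$.

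The next lemma says that $\Psi$ distinguishes the true segments from every interval that has an exposed change well inside it.

**Lemma 3.** *Under Assumption 1, suppose that $H_j\le A$ with $A\ge1$. Put*
$$\epsilon=\frac{\Delta}{100},\qquad \eta=\frac{\Delta^2}{2000(1+A)^k},\tag{6}$$
*and suppose that $M_T(\eta)\le\eta n$. Then:*

1. *$\Psi(\tau_{i-1},\tau_i)\le2\eta$ for every $i$;*
2. *$\Psi(s,t)>2\eta$ whenever $s+\epsilon n\le\tau_j\le t-\epsilon n$.*

*Proof.* See the Appendix. □

We do not estimate $k$. Under ergodicity alone, one cannot even decide consistently whether two samples have the same law (Ryabko (2010)). As in Khaleghi and Ryabko (2012), we allow the output to contain extra points. Fix an integer $\bar k\ge k$, and let
$$(\tilde\tau_1,\dots,\tilde\tau_{\bar k})=\operatorname*{argmin}_{0=t_0\le t_1\le\dots\le t_{\bar k+1}=T}\ \max_{1\le i\le\bar k+1}\Psi(t_{i-1},t_i).\tag{7}$$
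This minimum can be found by dynamic programming. The criterion is related to the multiscale constraints of Frick et al. (2014), but it tests only initial and final parts of each interval. Let $\hat\tau_1\le\dots\le\hat\tau_{\bar k}$ be the points $\Lambda(\tilde\tau_i)$ in increasing order.

**Theorem 2.** *Under Assumption 1, let $\bar k\ge k$ and let $\tau_j$ satisfy Assumption 2. Then*
$$\min_i|\hat\tau_i-\tau_j|=O_P(1).$$
*This error is $o(T)$ a.s. if the processes do not depend on $T$ and $\liminf n_T/T>0$. It is $O(\log T)$ a.s. if each process is i.i.d. and $n_T/\log T\to\infty$. If $\bar k=k$ and all change points are exposed, the same conclusions hold for $\max_j|\hat\tau_j-\tau_j|$.*

*Proof.* See the Appendix. □

When the segment lengths are proportional to $T$, we may take $n_T=\lfloor\sqrt T\rfloor$. Theorem 2 then gives error $O_P(1)$ in the setting of Khaleghi and Ryabko (2016), with no further information about the data. It also locates segments of any diverging length at least $n_T$, provided their endpoints are exposed. The last result shows that this proviso is necessary.

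**Theorem 3.** *Let $\Omega$ have at least two points. Fix lengths $l_i=l_i(T)\ge n_T\to\infty$ and labels $c_1,\dots,c_{k+1}$ with $c_i\ne c_{i+1}$. Compute $H_j$ with the condition $c_a=c_b$ in place of $F_a=F_b$, and suppose that $H_j$ is unbounded in $T$. Then there are stationary ergodic laws $F_1,\dots,F_{k+1}$, equal exactly when their labels are equal, with the following property.*

*Take any procedure that returns a set $\mathcal T$ of boundedly many points; it may be randomized and may use the laws. There are lengths $l_i'\ge n_T$ with $l_i'/l_i\to1$ such that, for the sample with these lengths and independent segments,*
$$\frac{\operatorname{dist}(\tau_j',\mathcal T)}{\min(l_j',l_{j+1}')}\to\infty$$
*in probability along a subsequence of $T$. Here $\tau_j'=l_1'+\dots+l_j'$.*

*Proof.* See the Appendix. □

Boundedness of $H_j$ is unaffected by replacing the $l_i$ with asymptotically equivalent lengths. Theorems 2 and 3 therefore give a dichotomy for each change point, over all ergodic laws with a given pattern of equalities and all such lengths. If Assumption 2 holds, (7) and (3) locate the change with bounded error. If it fails, no procedure can guarantee even an error of the order of the shorter adjacent segment.

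## Appendix

*Proof of Lemma 1.* Let $\tilde W^j_i=(X^j_i,X^j_{i+1},\dots)$ and
$$R_j(s,t)=\Big\|\sum_{s<i\le t}\delta_{\tilde W^j_i}-(t-s)F_j\Big\|.$$
For $i$ in segment $j$, we have $D(W_i,\tilde W_i^j)\le2^{-(\tau_j-i+1)}$. These bounds sum to at most one. Hence
$$\|S(s,t)-(t-s)F_j\|\le R_j(s,t)+1$$
whenever $(s,t]$ lies in segment $j$.

The space $(\Omega^{\mathbb N},D)$ is separable. Weak convergence of probability measures on it is therefore determined by countably many bounded continuous functions, and it is metrized by the bounded Lipschitz norm, which is equivalent to $\|\cdot\|$ (Dudley (2002), Theorem 11.3.3 and the proof of Theorem 11.4.1). Birkhoff's theorem, applied forward and backward in time, gives
$$R_j(0,m)/m\to0\quad\text{and}\quad R_j(-m,0)/m\to0\quad\text{a.s.}$$
Thus
$$M_j^+(s)=\sup_{m\ge0}\{R_j(s,s+m)-\eta m\},\qquad M_j^-(t)=\sup_{m\ge0}\{R_j(t-m,t)-\eta m\}$$
are a.s. finite. By stationarity their laws do not depend on $s$, $t$ or $T$. Part 1 follows from
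$$M_T(\eta)\le1+\max_j\max\{M_j^+(\tau_{j-1}),M_j^-(\tau_j)\}.$$

For part 2, use $R_j(s,t)\le R_j(0,s)+R_j(0,t)$ and $\max_{t\le T}R_j(0,t)=o(T)$ a.s.

For part 3, view $R_j(0,m)$ as a function of the $m+1$ independent variables $X^j_1,\dots,X^j_m$ and $(X^j_i)_{i>m}$. Changing one of them changes the function by at most one. By bounded convergence, $ER_j(0,m)\le\eta m/2$ for all $m\ge m_0$. For such $m$ and $x\ge0$, the bounded differences inequality (McDiarmid (1989)) gives
$$P(R_j(0,m)>\eta m+x)\le\exp\Big\{-\frac{2(\eta m/2+x)^2}{m+1}\Big\}\le e^{-\eta^2m/4-\eta x}.$$
For $m<m_0$ we have $R_j(0,m)\le m_0$. The same bounds hold for $R_j(-m,0)$. Summing over $m$ gives $P(M_T(\eta)>x)\le Ce^{-\eta x}$, with $C$ independent of $T$. Take $x=(2/\eta)\log T$ and apply the Borel–Cantelli lemma. □

*Proof of Proposition 1.* By Schoenberg (1938), there is a map $\phi$ into a Hilbert space with $|\phi(x)-\phi(y)|^2=d^\alpha(x,y)$. It is continuous, so the Hilbert space may be taken separable. The variables $y_i=\phi(Z_i)$ are square integrable, and their means $m_1,m_2$ on the two segments satisfy $\mathcal E=2|m_1-m_2|^2$.

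Let $\bar y_t,\bar y_t'$ be the sample means over $(0,t]$ and $(t,T]$. Let $V_t,V_t'$ be the corresponding sums of squares about these means. Expanding the squares gives $\hat Q(t)/2=f(t)-\pi(t)$, where
$$f(t)=\frac{t(T-t)}T|\bar y_t-\bar y_t'|^2=V_T-V_t-V_t',\qquad \pi(t)=\frac{T-t}T\frac{V_t}{t-1}+\frac tT\frac{V_t'}{T-t-1}.$$

Birkhoff's theorem holds for integrable variables in a separable Hilbert space (Krengel (1985), Section 4.2). So the partial sums of $y_i$ and of $|y_i|^2$ differ from their expectations by $o(T)$, uniformly on $[0,T]$. Here and in the next paragraph, $o(T)$ holds in probability, and a.s. if the processes do not depend on $T$.

In particular, $0\le\pi(t)\le2\max_i|y_i|^2=o(T)$. For a fixed small $\kappa>0$, uniformly in $x=t/T\in[\kappa,1-\kappa]$,
$$\frac{f(t)}T=\frac{\mathcal E}2\min\Big\{(1-\gamma)^2\frac x{1-x},\ \gamma^2\frac{1-x}x\Big\}+o(1).$$
This limit is continuous and has a unique positive maximum at $\gamma$. For $t\le\kappa T$,
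$$f(t)\le\sum_{i\le t}|y_i-\bar y_t'|^2\le C\kappa T+o(T),$$
with $C$ independent of $\kappa$. The other end is symmetric. Hence $\hat\tau_Q/T\to\gamma$.

Now let $\tau<t\le\tau+\kappa T$. All $O_P(1)$ terms below are uniform in such $t$. With probability tending to one, $\bar y_t$ and $\bar y_t'$ are within $C\kappa$ of $m_1$ and $m_2$, for all these $t$. As in Lemma 1,
$$\Big|\sum_{\tau<i\le t}(y_i-m_2)\Big|\le\kappa(t-\tau)+O_P(1),\qquad \sum_{\tau<i\le t}|y_i|^2\le O_P(1)(t-\tau).$$
Bound $V_\tau+V_\tau'$ by the sums of squares about $\bar y_t$ and $\bar y_t'$. For small $\kappa$ this gives
$$f(t)-f(\tau)\le2\sum_{\tau<i\le t}\Big\langle y_i-\frac{\bar y_t+\bar y_t'}2,\ \bar y_t-\bar y_t'\Big\rangle\le-\frac{\mathcal E}4(t-\tau)+O_P(1).$$

To control $\pi$, note that
$$0\le V_t-V_\tau\le\sum_{\tau<i\le t}|y_i-\bar y_\tau|^2,\qquad 0\le V_\tau'-V_t'\le\sum_{\tau<i\le t}|y_i-\bar y_t'|^2 .$$
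Both right sides are at most $O_P(1)(t-\tau)$. The coefficients of $V_t$ and $V_t'$ in $\pi$ are $O(1/T)$ and change by $O((t-\tau)/T^2)$, while $V_t,V_t'=O_P(T)$. Therefore $|\pi(t)-\pi(\tau)|\le O_P(1)(t-\tau)/T$.

It follows that $\hat Q(t)\ge\hat Q(\tau)$ forces $t-\tau=O_P(1)$. The case $t<\tau$ is the same, using the ergodic theorem backward in time. □

*Proof of Lemma 2.* Write $M=M_T(\eta)$. Since $n/3\le h\le n/2$, the window $[t-h,t+h]$ contains $\tau_j$ and lies in $[\tau_{j-1},\tau_{j+1}]$. Put $\hat F_-=S(t-h,t)/h$ and $\hat F_+=S(t,t+h)/h$.

The measure $S(t-h,t)$ is obtained from the anchored sum $S(\tau_j-h,\tau_j)$ by replacing $|t-\tau_j|$ atoms. Thus
$$\|\hat F_--F_j\|\le\eta+\frac{M+|t-\tau_j|}h\le0.07\Delta ,$$
and likewise $\|\hat F_+-F_{j+1}\|\le0.07\Delta$. Since $\Gamma(t-h,t,t+h)=h(\hat F_--\hat F_+)/2$, the choice of $g$ gives
$$\int g\,d(\hat F_--\hat F_+)=\|\hat F_--\hat F_+\|\ge0.86\Delta .$$

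Let $G(u)$ be the criterion in (3). For $u>\tau_j$ the interval $(\tau_j,u]$ is anchored, so
$$\begin{aligned}
G(u)-G(\tau_j)&=\int g\,d\Big[S(\tau_j,u)-(u-\tau_j)\frac{\hat F_-+\hat F_+}2\Big]\\
&\le M+(u-\tau_j)(\eta+0.07\Delta-0.43\Delta)\\
&\le M-(u-\tau_j)\Delta/4 .
\end{aligned}$$
This bound is pathwise, so the dependence of $g$ on the data is immaterial. For $u<\tau_j$, the anchored interval $(u,\tau_j]$ gives the same bound with $\tau_j-u$ in place of $u-\tau_j$. A maximizer satisfies $G(u)\ge G(\tau_j)$, and the lemma follows. □

*Proof of Proposition 2.* The argument is an inductive construction in the spirit of Ryabko (2010). Identify two points of $\Omega$ with $0$ and $1$, and suppose that such an estimator $\check\tau$ exists. For each fixed pair of processes, its convergence is uniform over $\tau\in(T/3,2T/3]$, since otherwise we could select a sequence of locations on which it fails.

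Let $Y^0=B$ be i.i.d. Bernoulli$(1/2)$, and let $T_0=1$. Suppose that $Y^{r-1}$ and $T_{r-1}$ have been defined. Let $U^r$ be a new independent i.i.d. Bernoulli$(p_r)$ sequence, with $p_r=2^{-r}/T_{r-1}$. Every process we construct is a shift-commuting function of an i.i.d. sequence, hence stationary and ergodic, and equals $0$ at a given time with positive probability. So $Y^{r-1}$ and $\max(Y^{r-1},U^r)$ have different marginals.

Consider the sample that follows the first of these processes up to $\tau$ and the second afterwards. Choose $T_r>\max(r^2,T_{r-1})$, divisible by $3$, so large that this sample, of length $T_r$, satisfies
$$P(\check\tau\le T_r/4)\le4^{-r}\qquad\text{for all }\tau\in(T_r/3,2T_r/3].$$
Conditioning on $B_1=\dots=B_r=1$, an event of probability $2^{-r}$, has the same effect as overwriting the first $r$ observations by ones. For the overwritten sample, therefore,
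$$P(\check\tau\le T_r/4)\le2^{-r}.\tag{8}$$

Let $\zeta^r$ be a new independent i.i.d. Bernoulli$(1/T_r)$ sequence, and define
$$Y^r_i=\max\Big(Y_i^{r-1},\ U^r_i\max_{i-T_r\le s<i}\zeta^r_s\Big).$$
Consider the event that exactly one $s\in[1-T_r,T_r-1]$ has $\zeta_s^r=1$, and that this $s$ lies in $(T_r/3,2T_r/3]$. Its probability is
$$\tfrac13(1-1/T_r)^{2T_r-2}\ge1/(3e^2).$$
On this event, $(Y^r_1,\dots,Y^r_{T_r})$ is the sample considered above, with $\tau=s$.

The limit $Y=\lim_r Y^r$ is stationary and ergodic, and $P(Y_0=0)\ge\frac12\prod_r(1-p_r)>0$. It agrees with $Y^r$ on $[1,T_r]$ except with probability at most $T_r\sum_{r'>r}p_{r'}\le2^{-r}$.

Now take the first process identically $1$, the second process $Y$, and $\tau=r$ for $T_r\le T<T_{r+1}$. Then $\min(\tau,T-\tau)\to\infty$ and $\tau/T\to0$. But at $T=T_r$, (8) gives
$$P(\check\tau>T/4)\ge\frac{1-2^{-r}}{3e^2}-2^{-r},$$
which is a contradiction. □

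*Proof of Lemma 3.* Write $M=M_T(\eta)$. For part 1, let $(s,t]$ be a segment with law $F$. Then
$$\Gamma(s,u,t)=[S(s,u)-(u-s)F]-\frac{u-s}{t-s}[S(s,t)-(t-s)F].$$
Both intervals are anchored, so the norm is at most $2\eta(u-s)+2M$. The corresponding identity for $(u,t]$ gives the bound $2\eta(t-u)+2M$. Since $M\le\eta n$, part 1 follows.

For part 2, the change points inside $(s,t)$ cut $(s,t]$ into at most $k+1$ pieces. There are at least two pieces, and each is anchored. Put $\bar F=S(s,t)/(t-s)$. Call a piece $I$ *typical* if $\|F(I)-\bar F\|<\Delta/2$, and *atypical* otherwise. By the definition of $\Delta$, all typical pieces have the same law.

The two pieces meeting at $\tau_j$ have different laws and lengths at least $\epsilon n$. So one of them, say $J_0$, is atypical. Starting from $J=J_0$, we enlarge a block $J$ of consecutive pieces until it reaches $s$ or $t$.

Suppose that it has reached neither. Then it has neighbors $I'$ and $I''$, lying in segments $a$ and $b$, with $J=(\tau_a,\tau_{b-1}]$ and $a\le j<b$. If one of these neighbors is atypical, add it to $J$. Otherwise $F_a=F_b$, and (5) gives
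$$\min(|I'|,|I''|)\le\min(l_a,l_b)\le A|J|.$$
In that case add the shorter neighbor. The procedure stops after at most $k$ steps.

Let $I=(u,v]$ be the longest atypical piece in the final block, and put $L=|I|$. Then $L\ge|J_0|\ge\epsilon n$. Each step replaced $|J|$ by at most $\max\{|J|+L,(1+A)|J|\}$. Since $A\ge1$, the final block has length at most $BL$, where $B=(1+A)^k$. Thus both $u$ and $v$ lie within $BL$ of an endpoint of $(s,t]$.

Now $S(I)-L\bar F=\Gamma(s,v,t)-\Gamma(s,u,t)$. Using (1) and (2),
$$\frac{L\Delta}2\le L\|F(I)-\bar F\|\le\eta L+M+2\Psi(s,t)(n+BL).$$
Suppose that $\Psi(s,t)\le2\eta$. Divide by $L$, and use $M\le\eta n$ and $n\le L/\epsilon$. By (6),
$$\frac\Delta2\le\eta\Big(1+\frac5\epsilon+4B\Big)\le\frac{505B\eta}\Delta=\frac{505}{2000}\Delta ,$$
which is false. □

*Proof of Theorem 2.* Take $A=\max(1,\sup_TH_j)$, and take $\epsilon,\eta$ from (6). Work on the event $M_T(\eta)\le\eta n$.

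The true change points, with repetitions if $\bar k>k$, are admissible in (7). By part 1 of Lemma 3, the minimum in (7) is at most $2\eta$. Suppose that no $\tilde\tau_i$ lies within $\epsilon n$ of $\tau_j$. As $n\le\tau_j\le T-n$, the fitted interval containing $\tau_j$ then satisfies the hypothesis of part 2 of Lemma 3, which is impossible. So some $\tilde\tau_i$ lies within $\epsilon n$ of $\tau_j$, and Lemma 2 yields
$$\min_i|\hat\tau_i-\tau_j|\le4M_T(\eta)/\Delta .\tag{9}$$

By Lemma 1, the event $M_T(\eta)\le\eta n_T$ has probability tending to one. In each of the two almost sure cases, it holds for all large $T$ a.s. The three error bounds now follow from (9) and Lemma 1.

If all change points are exposed, use one $A$ for all of them. The right side of (9) is less than $n/2$, so different change points are matched with different estimates, in the same order. When $\bar k=k$, the estimate matched with $\tau_j$ is $\hat\tau_j$. □

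*Proof of Theorem 3.* We construct one ergodic process that contains rare imitations of the stretch to be hidden.

**The laws.** Since $H_j$ is unbounded, there are $a\le j<b$ with $c_a=c_b$, and a subsequence $T_r$, along which
$$e_r=\tau_{b-1}-\tau_a,\qquad \lambda_r=\{\min(l_a,l_b)/e_r\}^{1/4}$$
satisfy $\lambda_r\to\infty$. Thin the subsequence so that $\lambda_r\ge2^r$ and $n_{T_r}>T_{r-1}$. Since $n_{T_r}\le e_r\le T_r$, the $e_r$ are increasing. Put
$$q_r=\frac1{e_r\lambda_r^2},\qquad N_r=\lceil e_r\lambda_r^3\rceil .$$
Rename the labels so that $c_a=0$. Let $w_r$ be the word of length $e_r$ listing the labels of the positions in $(\tau_a,\tau_{b-1}]$ when $T=T_r$.

Mark each site $(r,s)$, with $r\ge1$ and $s\in\mathbb Z$, independently with probability $q_r$. A marked site places the word $w_r$ on the interval $(s,s+e_r]$; we call $r$ its level. The expected number of words covering a position is
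$$\sum_rq_re_r=\sum_r\lambda_r^{-2}\le1/3 .$$
Among the placed words having a nonzero letter at position $i$, choose the one with largest $r$, and then largest $s$. Let $\Theta_i$ be its letter at $i$, or $0$ if there is no such word.

Choose two points $x_0,x_1\in\Omega$. Convert letters to observations independently: the letter $c$ becomes $x_1$ with probability $p_c$, and $x_0$ otherwise. Here $p_0=0$, and the other $p_c$ are distinct numbers in $(1/2,1)$.

The law for label $0$ is that of the converted process $\Theta$. The law for a label $c\ne0$ is that of the converted constant sequence $c$. These are shift-commuting functions of i.i.d. sequences, hence stationary and ergodic. Their marginals are distinct, because label $0$ gives $x_1$ probability at most $1/3$.

The sample is obtained by converting a letter sequence. That sequence is an independent copy of $\Theta$ on each segment labelled $0$, and is constant on each other segment. It suffices to treat randomized procedures that observe the letters.

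**Shifting the stretch.** Fix $T=T_r$. For $0\le s<N_r$, shift $\tau_a,\dots,\tau_{b-1}$ to the right by $s$. Only the lengths $l_a$ and $l_b$ change. They change by a relative amount at most $1/\lambda_r$ and remain at least $e_r\ge n_T$. We make two approximations in total variation, both uniform in $s$.

First, replace the independent copies of $\Theta$ by a single copy. Call a site *shared* if its interval meets two segments labelled $0$. Such an interval covers an intervening segment, so it is longer than $n_{T_r}>T_{r-1}$. Its level $r'$ is therefore at least $r$. It also straddles a change point, so there are at most $ke_{r'}$ shared sites of level $r'$.

At each unshared site meeting a given segment, let that segment's copy use the mark of the single copy. At all other sites let it use new independent marks. This keeps the copies independent of one another. The two letter sequences agree unless some shared site is marked in one of the at most $k+2$ copies. That event has probability at most
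$$(k+2)k\sum_{r'\ge r}\lambda_{r'}^{-2}=o(1).$$

Second, let $\Theta^+$ be obtained from the single copy by forcing the site $(r,\tau_a+s)$ to be marked. The probability that an originally placed word of level at least $r$ meets the shifted stretch is at most
$$\sum_{r'\ge r}q_{r'}(e_{r'}+e_r)\le2\sum_{r'\ge r}\lambda_{r'}^{-2}=o(1).$$
Outside this event, the forced word has priority at its nonzero letters and changes nothing at its zero letters. The letter sequence then equals $\Theta^+$ on all of $(\tau_{a-1},\tau_b]$ and on the other segments labelled $0$. Elsewhere it does not depend on $s$.

Thus, up to $o(1)$ in total variation, the data are a function of the marks after forcing, and this function does not depend on $s$.

**The forced mark cannot be identified.** Let $s$ be uniform on $\{0,\dots,N_r-1\}$. Let $\mathcal S$ consist of those $s'$ in this range for which $(r,\tau_a+s')$ is marked after forcing. For a set $A$ containing $s$,
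$$P(\mathcal S=A\mid s)=q_r^{|A|-1}(1-q_r)^{N_r-|A|}.$$
This is the same for every $s\in A$. Hence, given all the marks after forcing, $s$ is uniform on $\mathcal S$. Moreover, $|\mathcal S|-1$ is binomial with parameters $N_r-1$ and $q_r$, so
$$E|\mathcal S|^{-1}\le(N_rq_r)^{-1}\le\lambda_r^{-1}.$$

Suppose that the procedure returns at most $\bar k$ points. For each returned point $t$, select an element of $\mathcal S$ nearest to $t-\tau_j$. If $\operatorname{dist}(\tau_j+s,\mathcal T)\le e_r\lambda_r$, then either $s$ is selected or another element of $\mathcal S$ lies within $2e_r\lambda_r$ of $s$. Therefore
$$P\big(\operatorname{dist}(\tau_j+s,\mathcal T)\le e_r\lambda_r\big)\le\frac{\bar k}{\lambda_r}+4e_r\lambda_rq_r+o(1)=\frac{\bar k+4}{\lambda_r}+o(1).$$

Some deterministic shift $s_r$ satisfies the same bound. Use it to define $l_i'$ at $T=T_r$, and put $l_i'=l_i$ for all other $T$. At least one of the segments $j$ and $j+1$ lies strictly between segments $a$ and $b$, so $\min(l_j',l_{j+1}')\le e_r$. The ratio in the theorem thus exceeds $\lambda_r$ with probability tending to one along $T_r$. □

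## REFERENCES

Anonymous (n.d.). Consistency part for Fréchet change point detection. Manuscript.

Ben Hariz, S., J. J. Wylie, and Q. Zhang (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics 35*, 1802–1826.

Boniece, B. C., L. Horváth, and L. Trapani (2023). On changepoint detection in functional data using empirical energy distance. arXiv:2310.04853.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics 19*, 1471–1495.

Ferger, D. (2001). Exponential and polynomial tailbounds for change-point estimators. *Journal of Statistical Planning and Inference 92*, 73–109.

Frick, K., A. Munk, and H. Sieling (2014). Multiscale change point inference. *Journal of the Royal Statistical Society, Series B 76*, 495–580.

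Khaleghi, A. and D. Ryabko (2012). Locating changes in highly dependent data with unknown number of change points. In *Advances in Neural Information Processing Systems 25*.

Khaleghi, A. and D. Ryabko (2016). Nonparametric multiple change point estimation in highly dependent time series. *Theoretical Computer Science 620*, 119–133.

Krengel, U. (1985). *Ergodic Theorems*. de Gruyter.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association 109*, 334–345.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press.

Ryabko, D. (2010). Discrimination between B-processes is impossible. *Journal of Theoretical Probability 23*, 565–575.

Ryabko, D. and B. Ryabko (2010). Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory 56*, 1430–1435.

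Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society 44*, 522–536.

Wang, T. and R. J. Samworth (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B 80*, 57–83.

Zhang, Y., C. Zhu, and X. Shao (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
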